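# Learning to Match Templates: Exact Algorithmic Execution without an Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite-width ReLU networks can be trained to add, multiply and run general programs exactly from one example per instruction, provided that a hand-built encoder first reports which instructions apply to the current state. We ask whether a network can also learn this matching step, from the raw bits. In the Neural Tangent Kernel (NTK) regime, the smoothness of the activation decides the answer. For $s\ge2$ and the usual piecewise smooth activations, all programs whose instructions read $s$ bits are learned from isolated instructions if and only if the activation is $s$ times continuously differentiable. Thus ReLU, ELU and squared ReLU fail on the $\ell$-bit adder for large $\ell$, whatever the threshold or ensemble size, while cubed ReLU and GELU learn it from $4\ell+1$ examples. Better data is no cheap remedy. With too rough an activation, a polynomial-size training set that gives a constant margin must contain a state with $\Omega(k/\log k)$ of its $k$ bits on. Weight decay, however, removes the obstruction. For every feedback circuit of half-adders, every global minimizer of the regularized loss of a single ReLU network of linear width executes the circuit exactly on all states.

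## 1 Introduction

Back de Luca, Giapitzakis and Fountoulakis [1] proved that gradient-trained networks can execute algorithms without error. They write an algorithm as a list of templates, each of which recognizes a pattern in a small block of the state and switches on some bits of the next state. An ensemble trained on one template at a time then handles exponentially many states in which many templates fire together.

The recognition is done outside the network. At every step, an encoder compares each block with its templates and passes on a sum of orthonormal vectors, one per match. The network only has to combine the corresponding labels. We therefore ask: *when can a network that sees each instruction in isolation, as raw bits, learn to do the matching itself?*

**Contributions.** The answer has three parts.

1. **Smoothness determines how many bits an instruction may read.** In the NTK regime, programs with $s$-bit instructions, $s\ge2$, are learned from isolated instructions exactly when the activation is $C^s$ (Theorem 5.1). When it is, linearly many examples and ensemble members suffice. When it is not, the predictor ranks two states in the wrong order, so no rounding threshold works.

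2. **Showing a few instructions at a time does not help.** Suppose the activation is not $C^s$, and take any $N$ training states with at most $m$ ones among $k$ bits. A constant margin requires $m\log(kN)=\Omega(k)$, which is tight up to logarithmic factors. A slightly weaker bound holds with no margin requirement (Theorem 6.1).

3. **Weight decay replaces the encoder.** The ReLU network of [1] fails on raw addition templates in the NTK regime (Proposition 4.1). With weight decay, every global minimizer assigns each neuron to a single gate and adds exactly. The same holds for a universal class of circuits (Theorem 7.1).

## 2 Literature review

The closest work is [1], which lists orthogonality of the training data among its limitations. Its extension to graph neural networks [2] keeps the encoder and describes it as crucial. Papazov et al. [3] train recurrent controllers on execution traces and verify the extracted automata afterwards. Nerem et al. [4] show that a small sparsity-regularized loss forces a graph network to implement Bellman–Ford. Theorem 7.1 is of this last kind, but for a fully connected network with ordinary weight decay.

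Abbe et al. [5] prove that random feature models select a minimum-degree interpolant when the unseen inputs are specified by boundedly many coordinates. Pushkin et al. [6] obtain a related bias for small features. For a fixed dataset and a vanishing input scale, it is classical that kernel interpolants reproduce polynomials up to a degree limited by the smoothness of the kernel [7, 8]. The positive half of Theorem 5.1 is a quantitative form of that phenomenon, uniform in the dimension and over the whole cube. Holzmüller and Schölpple [9] determine how the smoothness of the activation fixes the NTK function space in fixed dimension. These works do not give our lower bounds, which hold at every input scale and cover vanishing margins or arbitrary sparse training sets.

The quantity bounded in Section 6 is the mode learnability of Simon et al. [10]. We estimate it with the symmetrization method of approximate degree [11]. The tradeoff parallels the one between degree and coefficient weight for the OR function [12, 13], from which we also borrow the grouping of variables in our upper bound.

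Dual certificates have been used to identify all optimal networks for algebraic tasks [14]. Weight decay generally encourages outputs to share neurons [15], while nonnegative activity is known to favor modular representations [16]. We prove that for half-adders no sharing occurs, and that this gives exact extrapolation.

## 3 Notation and preliminaries

We identify a state $x\in\{0,1\}^k$, $k\ge2$, with its set of ones and call $|x|$ its weight. We write $\chi_S(x)=(-1)^{|S\cap x|}$, and $\hat g(S)=\mathbb E_x[g(x)\chi_S(x)]$ for uniform $x$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the activation and on the block size $s$, unless stated otherwise.

**Model.** In Sections 5 and 6 the network reads the bits as signs, together with a bias coordinate:
$$
F(x)=n_h^{-1/2}\,W^2\sigma\big(W^1\mathbf z(x)\big),\qquad 
\mathbf z(x)=\Big(\sqrt{\tfrac{\tau}{k}}(-1)^{x_1},\dots,\sqrt{\tfrac{\tau}{k}}(-1)^{x_k},\sqrt{1-\tau}\Big).
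$$
The weights start as independent standard Gaussians, and $\tau\in(0,1)$ is the input scale. The map $\mathbf z$ is affine and uses no knowledge of the blocks or templates.

Let $a_j$ be the coefficients of $\sigma$ in the orthonormal Hermite basis, and assume $a_1\neq0$. The NTK is
$$
K(x,x')=\kappa\big(1-\delta|x\triangle x'|\big),\qquad \delta=\frac{2\tau}{k},\qquad \kappa(t)=\sum_{j\ge0}c_jt^j,\quad c_j=(j+1)a_j^2 .
$$
The covariance $K_0$ at initialization has the same form, with $a_j^2$ in place of $c_j$. For training states $\mathcal X$ and a target $y$, the *NTK predictor* is
$$
\Pi y=K(\cdot,\mathcal X)K(\mathcal X,\mathcal X)^{-1}y(\mathcal X).
$$
Appendix A shows that $K(\mathcal X,\mathcal X)$ is positive definite.

**Theorem 3.1** ([17]; [18, Theorem 2.2]). *Suppose $\sigma'$ is bounded and Lipschitz. Train $F$ on the squared loss by gradient flow, or by gradient descent with a small enough step. As the width and then the training time tend to infinity, an output with target $y$ converges in distribution to $\Pi y+F_0-\Pi F_0$, where $F_0$ is a centered Gaussian process with covariance $K_0$.*

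For other activations we take this formula as the definition of the infinite-width model, as [1] does for ReLU.

**Smoothness.** We say that $\sigma$ has *order* $r\in\{1,2,\dots\}$ if $c_j+c_{j+1}\asymp j^{-r-1/2}$ for large $j$. It has order $\infty$ if infinitely many $c_j$ are nonzero and they decay faster than every power.

**Lemma 3.2.** *Let $\sigma$ be continuous, not a polynomial, and smooth on each side of $0$ with polynomially bounded derivatives. Its order is the index of its first derivative that jumps at $0$, or $\infty$ if none does. In particular, $s<r$ if and only if $\sigma\in C^s$.*

Thus $\mathrm{ReLU}^r$ has order $r$, the standard ELU has order 2, and tanh, GELU and SiLU have order $\infty$. The proof is in Appendix A.

Our lower bounds use only the coefficients $c_j$, so they also cover ReLU networks of any fixed depth, with $r=1$. For these networks $c_j=O(j^{-3/2})$ by [19]. The matching lower bound is inherited from two layers, because each further layer multiplies $\kappa$ by a nonnegative series with positive constant term and adds another nonnegative series.

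## 4 Template matching on raw bits

Following [1], a *program* partitions $[k]$ into blocks $B_1,\dots,B_b$ and assigns to each block a map $f_i:\{0,1\}^{B_i}\to\{0,1\}^k$. One step of the program is
$$
f(x)=\bigvee_{i=1}^b f_i(x\cap B_i).
$$
As in all programs of [1], an empty block does nothing: $f_i(\emptyset)=\mathbf 0$. The *arity* is the largest block size. The *write degree* $\omega\ge1$ bounds the number of blocks that can switch on any one bit.

The *isolated instructions* are the states
$$
\mathcal D=\{x: x\subseteq B_i\text{ for some }i\}.
$$
There are at most $2^sk$ of them at arity $s$. They include the patterns that match no template, since no encoder filters these out.

Output bit $o$ has target $y(x)=(-1)^{f(x)_o}$. The *margin* of a predictor $\mu$ on this bit is $\min_x y(x)\mu(x)$, taken over all states. We say that $\mu$ *orders* the bit if $\mu(x)>\mu(x')$ whenever $y(x)=1$ and $y(x')=-1$.

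Ordering is a minimal requirement. If it fails at $x,x'$, then for an ensemble of any size, the difference of the averaged outputs at $x$ and $x'$ is Gaussian with nonpositive mean. So with probability at least $1/2$, no threshold rounds both outputs correctly.

### 4.1 Example: the adder without its encoder

The adder of [1] has $\ell$ half-adder blocks $(p_i,q_i)\mapsto(p_i\oplus q_i,\ p_i\wedge q_i)$ and $\ell$ one-bit blocks that move the carries. We first check what happens if the encoder is simply deleted.

**Proposition 4.1.** *Let a program have two blocks $B_1,B_2$ of size two and an output bit equal to the XOR of $B_1$. Train $W^2\mathrm{ReLU}(W^1x)$ on $\mathcal D\setminus\{\emptyset\}$, with $0/1$ inputs and labels. If $k$ exceeds an absolute constant, the NTK predictor of this bit is larger at some state with label $0$ than at some state with label $1$.*

*Proof.* The predictor is $\mu(x)=\|x\|\sum_v\alpha_v\kappa(\cos\angle(x,v))$, where $\kappa$ is the series for ReLU. Let $\varsigma$ swap the two blocks, and put $g=\mu-\mu\circ\varsigma$. Then
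$$
g(x)=\|x\|\sum_{\emptyset\ne v\subseteq B_1}\gamma_v\big[\kappa(\cos\angle(x,v))-\kappa(\cos\angle(x,\varsigma v))\big].
$$
Put $\tilde\kappa=\kappa-\kappa(0)$ and $\varrho=\tilde\kappa(2^{-1/2})/\tilde\kappa(1)$. Strict convexity gives $0<\varrho<2^{-1/2}$. On the training patterns $10,01,11$ of $B_1$, the function $g$ takes the values $1,1,0$. Solving these equations gives
$$
\gamma_{10}=\gamma_{01}=\frac1{\tilde\kappa(1)(1-2\varrho^2)}>0,\qquad \gamma_{11}=-2\varrho\gamma_{10}.
$$
Let $x$ have weight $n$, with $11$ in $B_1$ and $10$ in $B_2$. As $n\to\infty$, we get $g(x)\to c_1\gamma_{10}(1-\sqrt2\varrho)>0$. But $x$ has label $0$ and $\varsigma x$ has label $1$. ∎

## 5 Exact learnability Part I: smoothness and arity

We now return to the model of Section 3 and allow any activation and input scale.

**Theorem 5.1** (Smoothness criterion). *Let $\sigma$ have order $r$, let $s\ge2$, and train on $\mathcal D$.*

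*(a) Suppose $s<r$. There is $c>0$ such that, for every program of arity at most $s$ and write degree $\omega$, the NTK predictor has margin at least $1/2$ on every output bit whenever*
$$
\tau\le c/\omega\quad(\text{if }r\ge s+2),\qquad\qquad \tau\le c/(\omega^2k)\quad(\text{if }r=s+1).
$$
*Moreover, if $M\ge8\kappa(1)\log(k2^k/\varepsilon)$, then with probability at least $1-\varepsilon$, the sign of the average of $M$ independently trained networks is correct on all bits of all states.*

*(b) Suppose $s\ge r$. There is a constant $n$ with the following property. Let $k\ge6n$, and let the program have two blocks of size $s$ and an output bit equal to the parity of the first. Then, for every $\tau\in(0,1)$, the NTK predictor fails to order this bit, already among the states of weight $n$.*

*Proof outline.* The predictor is a combination of finite differences of the kernel, one for each subset $S$ of a block. The difference for $S$ equals $\chi_S(x)$ times a gain that depends on the number of other ones in $x$. If $|S|<r$, the gain is nearly constant, so the rule fitted in isolation persists in every state. If $|S|\ge r$, the gain decays as a power of the weight. Ordering parity among states of weight $n$ then forces all lower coefficients to be very small, which is incompatible with the training labels. Appendix B has the complete proof.

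**Remark 5.2.** For large $\ell$, the adder is learned from its $4\ell+1$ isolated instructions if and only if $r\ge3$. The misordered states in (b) can be taken to be pairs of summands with no pending carry. The multiplication and SBN programs of [1] have arity 3 and 6, and bounded write degree by the conflict counts given there. Hence GELU networks learn all of these programs without an encoder, at a constant input scale, with $O(k)$ examples and $O(k)$ ensemble members. Since every state is handled correctly, the guarantee covers any number of iterations.

## 6 Exact learnability Part II: arbitrary training sets

One might hope to rescue ReLU by showing it pairs of instructions, or carefully chosen larger groups. The next theorem determines how large the groups must be.

**Theorem 6.1** (Examples versus weight). *Let $\sigma$ have finite order $r$. In (a) and (b), let $\tau\in(0,1)$ be arbitrary, and train on any $N\ge1$ correctly labeled states of weight at most $m$, where $m\ge1$.*

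*(a) If an output bit is the parity of $s\ge r$ bits, the margin of the NTK predictor on it is*
$$
\lesssim\Big(\frac{m\log(kN)}{k}\Big)^{s-r+1/2}.
$$

*(b) Let $0<\varepsilon\le1/2$ and $s=4\lceil r+1/\varepsilon\rceil$. For all large $k$, there is a program of arity $s$ and write degree 1 on which the NTK predictor can order all output bits only if $m\log(kN)\gtrsim k^{1-\varepsilon}$.*

*(c) Conversely, let $\tau=1/2$. There is $C=C(\sigma,s,\omega)$ such that, whenever $C\sqrt{k\log k}\le m\le k$, some set of $N$ states of weight at most $m$, with*
$$
m\log N\le Ck\log k\,\log(2k/m),
$$
*gives margin at least $1/2$ on every output bit of every program of arity at most $s$ and write degree $\omega$.*

*Proof outline.* The coefficient of $\chi_S$ in $\Pi\chi_S$ is large exactly when the indicator of $S$ is well approximated, under the spectral measure of the kernel, by a polynomial whose monomials are the training states. This polynomial has degree at most $m$ and at most $N$ terms. A rough activation has a heavy-tailed spectral measure, which bounds the coefficients of the polynomial. After symmetrization, the polynomial therefore behaves like one of degree $O(\log(kN))$ on a long interval, and Bernstein's inequality prevents it from decaying quickly. Part (b) follows by averaging the ordering constraints over many rules. Part (c) uses an approximating polynomial for OR. Appendix C has the complete proof.

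**Remark 6.2.** Suppose we want to learn the $\ell$-bit adder with margin $1/2$ from polynomially many examples. GELU needs only states of weight at most 2. ReLU needs a state of weight $\Omega(\ell/\log\ell)$, and weight $\eta\ell$ suffices for every fixed $\eta>0$.

## 7 Exact learnability Part III: weight decay

We return to the architecture of Proposition 4.1, namely $F(x)=W^2\mathrm{ReLU}(W^1x)$ with $0/1$ inputs and labels, now at finite width $n_h$.

A *circuit* is a program of write degree 1 in which each block is of one of two kinds:

- a *half-adder*, which writes $p\oplus q$ and $p\wedge q$ to two output bits;
- a *splitter*, which copies its single bit to $d\ge0$ output bits.

Feedback is allowed. We train on the isolated instructions with the loss
$$
\mathcal L=\frac12\sum_{x\in\mathcal D}\|F(x)-f(x)\|^2+\frac\lambda2\big(\|W^1\|_F^2+\|W^2\|_F^2\big).
$$

**Theorem 7.1** (Weight decay separates the gates). *There is an absolute constant $\lambda_0\in(0,1/6)$ such that the following holds for every circuit, every $0<\lambda\le\lambda_0$ and every $n_h\ge|\mathcal D|-1$. At every global minimizer of $\mathcal L$, each neuron reads from at most one block, and*
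$$
\|F(x)-f(x)\|_\infty\le3\lambda\qquad\text{for all }x\in\{0,1\}^k .
$$
*In particular, rounding each output to the nearest bit executes the circuit exactly.*

*Proof outline.* A dual certificate restricts the weights of an optimal neuron within each block to at most three directions. The penalty alone would still allow a neuron to serve several blocks. However, such a neuron makes a positive total contribution to the outputs of each block it serves. An instruction from one block would then leak into the outputs of another, and no other neuron could cancel the leak. Appendix D has the complete proof.

**Remark 7.2.** The adder becomes a circuit if we use $(\ell+1)$-bit registers and discard the last carry. Proposition 4.1 and Theorem 7.1 then separate the two regimes on the same architecture and data.

More generally, every program of bounded arity and write degree is simulated by a circuit on $O(k)$ bits with constant slowdown. Indeed, each output is a function of at most $s\omega$ bits that vanishes at zero, so it is a bounded XOR of ANDs. Half-adders evaluate these expressions. Splitters supply copies of the inputs, equalize path lengths and absorb unused outputs.

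## 8 Limitations and future work

Theorem 7.1 describes global minimizers. We do not prove that gradient descent finds one, and this is the main question left open. Theorems 5.1 and 6.1 do describe gradient training, but only in the infinite-width model and with inputs represented as signs. For arbitrary training sets, our lower bound at the critical arity concerns the margin, and the threshold-free version needs a larger constant arity. Logarithmic factors also remain between parts (a) and (c) of Theorem 6.1. Finally, as in [1], the state length is fixed at training time.

# Appendix

## A Kernel estimates

**Proof of Lemma 3.2.** Gaussian integration by parts gives $a_j(\sigma)=a_{j-1}(\sigma')/\sqrt j$. Hence $q$ weak derivatives in Gaussian $L^2$ imply $a_j^2=O(j^{-q})$, which settles the case with no jump.

For the Heaviside function, $a_j^2=\frac1{2\pi j}\binom{j-1}{(j-1)/2}2^{1-j}\asymp j^{-3/2}$ for odd $j$, and $a_j=0$ for even $j\ge2$. So for $\mathrm{ReLU}^r$ and large $j$, we have $a_j^2\asymp j^{-r-3/2}$ when $j-r$ is odd, and $a_j=0$ otherwise.

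If the first jump of $\sigma$ is in derivative $r$, decompose $\sigma$ as in [9]. It is a nonzero multiple of $\mathrm{ReLU}^r$, plus a multiple of $\mathrm{ReLU}^{r+1}$, plus a function with $r+2$ weak derivatives. The last two terms have squared coefficients $O(j^{-r-2})$, so $c_j+c_{j+1}\asymp j^{-r-1/2}$. ∎

**Derivatives.** For finite $r$, put $\nu=r-1/2$. Comparing sums with integrals gives, for each fixed integer $j\ge0$,
$$
\sum_i c_i\min(1,iu)^j\lesssim u^{\min(j,\nu)}\qquad(0<u\le1),\tag{1}
$$
$$
\kappa^{(j)}(1-u)\asymp\max(1,u^{\nu-j})\qquad(0<u\le1/2).\tag{2}
$$
For $j=1$, estimate (2) extends to $u\le1$ because $c_1>0$.

If $s<r\le\infty$, let $\beta=1/2$ when $r=s+1$ and $\beta=1$ otherwise. For $j\le s$ and $0\le u\le1$,
$$
0\le\kappa^{(j)}(1)-\kappa^{(j)}(1-u)\le\sum_ic_ii^j\min(1,iu)\lesssim u^\beta.\tag{3}
$$

**Spectrum.** Let $X_0=\emptyset,X_1,\dots$ be the walk on subsets of $[k]$ that flips a uniformly random coordinate with probability $\tau$ and otherwise stays in place. Then $\mathbb E\chi_{X_j}(x)=(1-\delta|x|)^j$. Therefore
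$$
K(x,x')=\sum_T\hat K(T)\chi_T(x)\chi_T(x'),\qquad \hat K(T)=\sum_jc_j\Pr(X_j=T)>0 .
$$
So $K$ is positive definite, $\sum_T\hat K(T)=\kappa(1)$, and $\hat K(T)$ depends only on $|T|$. The kernel is reproducing for the inner product
$$
\langle g,h\rangle_K=\sum_T\hat g(T)\hat h(T)/\hat K(T),
$$
and $\Pi$ is the orthogonal projection onto the span of the functions $K(\cdot,x)$, $x\in\mathcal X$.

## B Proof of the smoothness criterion

Let $\psi(n)=\kappa(1-\delta n)$. Write $E\psi(n)=\psi(n+1)$ and $\nabla=I-E$. With independent uniform $U_i\in[0,1]$,
$$
\nabla^j\psi(n)=\delta^j\,\mathbb E\,\kappa^{(j)}\big(1-\delta(n+U_1+\dots+U_j)\big).\tag{4}
$$
For $S\in\mathcal D$, define $h_S=\sum_{v\subseteq S}(-1)^{|v|}K(\cdot,v)$. Since $\mathcal D$ is closed under taking subsets, these functions form a basis of the range of $\Pi$. From $|x\triangle v|=|x|+\sum_{i\in v}(1-2x_i)$ and $I-E^{-1}=-E^{-1}\nabla$, we obtain
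$$
h_S(x)=\prod_{i\in S}\big(I-E^{1-2x_i}\big)\psi(|x|)=\chi_S(x)\,\nabla^{|S|}\psi(|x\setminus S|).\tag{5}
$$

### B.1 Proof of Theorem 5.1(a)

Take $c\le1/2$ and put $\tilde h_S=h_S/(\delta^{|S|}\kappa^{(|S|)}(1))$. By (3), (4) and (5),
$$
|\tilde h_S(x)-\chi_S(x)|\lesssim(\delta|x\cup S|)^\beta.\tag{6}
$$

Fix an output bit $o$, and let $p(x)=1-2\sum_if_i(x\cap B_i)_o$. Then $p=y$ on $\mathcal D$ and $yp\ge1$ everywhere. Also, $\hat p$ is supported on $\mathcal D$, and $\|\hat p\|_1\lesssim\omega$.

Write $\Pi y=\sum_{S\in\mathcal D}\xi_S\tilde h_S$ and set $q=\sum_{S\in\mathcal D}\xi_S\chi_S$. On $\mathcal D$ we have $\Pi y=p$, so (6) gives $|q-p|\lesssim\delta^\beta\|\xi\|_1$ there.

The function $q-p$ is a combination of the monomials $\mathbf 1[S\subseteq x]$ with $S\in\mathcal D$. By Möbius inversion, each coefficient is a signed sum of at most $2^s$ values of $q-p$ on $\mathcal D$. Each monomial has Fourier $\ell_1$ norm one. Hence
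$$
\|\xi-\hat p\|_1\lesssim|\mathcal D|\,\delta^\beta\|\xi\|_1\lesssim k^{1-\beta}\tau^\beta\|\xi\|_1 .
$$
For small $c$, this implies $\|\xi\|_1\le2\|\hat p\|_1$. Applying (6) at an arbitrary state now gives
$$
\|\Pi y-p\|_\infty\le\|\Pi y-q\|_\infty+\|\xi-\hat p\|_1\lesssim\omega k^{1-\beta}\tau^\beta .
$$
This is at most $1/2$ for small $c$, which proves the margin bound.

For the ensemble, note that $K-K_0$ is positive semidefinite. Therefore
$$
\operatorname{Var}\big((F_0-\Pi F_0)(x)\big)\le\|(I-\Pi)K(\cdot,x)\|_K^2\le\kappa(1).
$$
A given bit at a given state is thus wrong with probability at most $\exp(-M/(8\kappa(1)))$. A union bound over the $k2^k$ pairs finishes the proof. ∎

### B.2 Proof of Theorem 5.1(b)

Let $n\ge2s$ and $k\ge6n$. Implicit constants below do not depend on $n$. Call the two blocks $B$ and $B'$, and let $\varsigma$ swap them. Suppose that $\mu=\Pi\chi_B$ orders the bit among states of weight $n$. We show that $n$ is bounded.

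**Removing the other blocks.** Since $h_S\circ\varsigma=h_{\varsigma S}$, there are coefficients $\gamma_S$ with
$$
g:=\mu-\mu\circ\varsigma=\sum_{\emptyset\neq S\subseteq B}\gamma_S\,(h_S-h_{\varsigma S}).
$$
For $u\subseteq B$, put
$$
G(u)=\sum_{\emptyset\ne S\subseteq B}\gamma_S\prod_{i\in S}(I-E^{1-2u_i})\psi(n).
$$
Any patterns $u$ in $B$ and $\varsigma v$ in $B'$ extend to a state $x$ of weight $n$, and (5) gives $g(x)=G(u)-G(v)$. Hence $G(u)>G(v)$ whenever $|u|$ is even and $|v|$ is odd.

Choose $\theta$ with $\chi_B(G-\theta)>0$. For every nonempty $T\subseteq B$,
$$
|\hat G(T)|\le\mathbb E|G-\theta|=\hat G(B),\qquad\text{and}\qquad\hat G(B)>0.\tag{7}
$$

**The lower coefficients are small.** We have $I-E^{1-2u_i}=A+(-1)^{u_i}Z$, where
$$
A=-\tfrac12E^{-1}\nabla^2,\qquad Z=\tfrac12(I+E^{-1})\nabla .
$$
Therefore
$$
\hat G(T)=\sum_{T\subseteq S\subseteq B}\gamma_S\,Z^{|T|}A^{|S\setminus T|}\psi(n).
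$$
These expressions use $\psi$ only on $[n-s,n+s]\subseteq[n/2,3n/2]$, and $3n\delta/2\le1/2$. So (2) and (4) give
$$
|Z^jA^i\psi(n)|\asymp D_{j+2i},\qquad D_j:=\max(\delta^j,\ \delta^\nu n^{\nu-j}).
$$
The sequence $D_j$ is nonincreasing. It equals $\delta^j$ for $j<\nu$ and $\delta^\nu n^{\nu-j}$ for $j>\nu$.

In particular $\hat G(B)\asymp|\gamma_B|D_s$, so $\gamma_B\ne0$. By (7),
$$
|\gamma_T|D_{|T|}\lesssim|\gamma_B|D_s+\sum_{S\supsetneq T}|\gamma_S|D_{|S|}.
$$
Downward induction on $|T|$ yields
$$
|\gamma_T|\lesssim|\gamma_B|\,D_s/D_{|T|}.\tag{8}
$$

**The training labels disagree.** Let $u\subseteq B$ have weight two. Both $u$ and $\varsigma u$ are training states with label $1$, so $g(u)=0$. By (2), (4) and (5), the factor multiplying $\gamma_B$ in $g(u)$ is
$$
\nabla^s\psi(0)-\nabla^s\psi(2)=\nabla^{s+1}\psi(0)+\nabla^{s+1}\psi(1)\gtrsim\delta^\nu .
$$

For $|S|=j<s$, the factor multiplying $\gamma_S$ is at most $2\nabla^j\psi(0)$ in absolute value. Applied to $a\mapsto(1-\delta a)^i$ at $a=0$, the operator $\nabla^j$ gives a number between $0$ and $\min(1,i\delta)^j$. Hence $\nabla^j\psi(0)\lesssim\delta^{\min(j,\nu)}$ by (1). By (8), the term for $S$ is
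$$
\lesssim|\gamma_B|\,\delta^\nu n^{\max(j,\nu)-s}\le|\gamma_B|\,\delta^\nu n^{-1/2}.
$$
Thus $g(u)=0$ forces $1\lesssim n^{-1/2}$, which fails for a large enough constant $n$. ∎

## C Proof of the tradeoff between examples and weight

For training states $\mathcal X$, let $\Lambda_S$ be the coefficient of $\chi_S$ in $\Pi\chi_S$. Then $\Lambda_S=\hat K(S)\|\Pi\chi_S\|_K^2\in[0,1]$.

To $v=\sum_{x\in\mathcal X}\alpha_xK(\cdot,x)$ associate the polynomial $Q(T)=\sum_{x\in\mathcal X}\alpha_x\chi_x(T)$. We have $\hat v(T)=\hat K(T)Q(T)$ and $\langle v,\chi_S\rangle_K=Q(S)$. Consequently,
$$
\Lambda_S=\max_{\alpha\ne0}\frac{\hat K(S)\,Q(S)^2}{\sum_T\hat K(T)\,Q(T)^2}.\tag{9}
$$

### C.1 The spectral measure has a heavy tail

**Lemma C.1.** *Let $|S|=s\ge r$ and $k\ge8s$. Let $\pi_j$ be the sum of $\hat K(T)$ over all $T\supseteq S$ of size $s+j$. There is a constant $j_0$ such that*
$$
\hat K(S)\lesssim\tau^\nu k^{-s},\qquad \pi_j+\pi_{j+1}\gtrsim\tau^\nu k^{-s}j^{\,s-r-1/2}\quad(j_0\le j\le k/8).
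$$

*Proof.* Put $e_j=\sum_{|T|=j}\hat K(T)$. By symmetry, $\pi_j=e_{s+j}\binom{s+j}{s}/\binom ks$.

Reaching weight $s$ takes at least $s$ flips. So $e_s\le\sum_ic_i\min(1,i\tau)^s\lesssim\tau^\nu$ by (1), which gives the first bound.

For the second, it suffices to show that $e_j+e_{j+1}\gtrsim\tau^\nu j^{-\nu-1}$ for large $j\le k/4$. Until it reaches $j$, the weight $|X_i|$ has drift at least $\tau/2$. Its hitting time $H$ of $j$ therefore has mean at most $2j/\tau$, and $j\le H\le4j/\tau$ with probability at least $1/2$.

Let $q=\lceil1/(4\tau)\rceil$. With conditional probability at least $(3/4)^2$, the step after $H$ does not lower the weight and the following $q-1$ steps do not move. In that case the weight lies in $\{j,j+1\}$ at $q+1$ consecutive times in $[j,5j/\tau]$. These times contain at least $1/(8\tau)$ disjoint consecutive pairs. So the corresponding $c_i$ have sum $\gtrsim\tau^{-1}(j/\tau)^{-\nu-1}$, as required. ∎

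### C.2 Proof of Theorem 6.1(a)

The margin is at most $\mathbb E[\chi_S\,\Pi\chi_S]=\Lambda_S$. Put $R=k/(m\log(kN))$. We prove that
$$
\Lambda_S\lesssim R^{-(s-\nu)}\qquad\text{for }|S|=s\ge r.\tag{10}
$$
Since $\Lambda_S\le1$, we may assume that $R$, and hence $k$, exceeds a large constant.

Take a maximizer in (9) with $Q(S)=1$, and put $\mathcal E=\sum_T\hat K(T)Q(T)^2$. By Lemma C.1, it is enough to show that
$$
\mathcal E\gtrsim\tau^\nu k^{-s}R^{s-\nu}.\tag{11}
$$
As $R\lesssim k$, we may also assume $\mathcal E\le\tau^\nu$.

**Step 1: the coefficients are polynomially bounded.** We have $\mathcal E=\sum_jc_j\,\alpha^\top G_j\alpha$, where $G_j$ has entries $(1-\delta|x\triangle x'|)^j$ for $x,x'\in\mathcal X$. Since $2m\delta\le1$, its off-diagonal entries lie in $[0,(1-\delta)^j]$. So $G_j\succeq I/2$ for $j\ge\log(2N)/\delta$, and every $G_j$ is positive semidefinite. Hence
$$
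\mathcal E\gtrsim\|\alpha\|_2^2\,\big(\delta/\log(2N)\big)^\nu .
$$
With $\mathcal E\le\tau^\nu$, this gives $\|\alpha\|_1\le(kN)^{C_1}$ for a constant $C_1$.

**Step 2: symmetrization and truncation.** Order $[k]\setminus S$ uniformly at random, let $U_j$ consist of the first $j$ elements, and put $P(j)=\mathbb E\,Q(S\cup U_j)$. Then $P(0)=1$, and Jensen's inequality gives
$$
\mathcal E\ge\sum_j\pi_jP(j)^2.\tag{12}
$$

Fix $x\in\mathcal X$. Let $\epsilon_l=-1$ if the $l$-th element lies in $x$, and $\epsilon_l=1$ otherwise. By exchangeability, applying $\nabla^i$ to $j\mapsto\mathbb E\chi_x(U_j)$ at $0$ gives $\mathbb E\prod_{l\le i}(1-\epsilon_l)=2^i\Pr(U_i\subseteq x)$. Since $k-s\ge k/2$,
$$
|\nabla^iP(0)|\le\|\alpha\|_1(4m/k)^i,\qquad\text{and}\qquad\nabla^iP(0)=0\ \text{ for }i>m .
$$

Set $d=\min(m,\lceil C_2\log(kN)\rceil)$ and $L=kd/(24m)$. Then $L\le k/24$ and $L/d^2\gtrsim R$. Let $P_d$ be the truncation of Newton's formula $P(j)=\sum_i(-1)^i\binom ji\nabla^iP(0)$ to the terms with $i\le d$. If $d=m$, it is exact. Otherwise, for integers $0\le j\le L$ and large enough $C_2$,
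$$
|P(j)-P_d(j)|\le\|\alpha\|_1\sum_{i>d}\Big(\frac{4emL}{ki}\Big)^i\le\|\alpha\|_12^{-d}\le\frac14 .
$$

**Step 3: Bernstein's inequality.** The function $\Phi(\theta)=\cos\theta\,P_d(L\sin^2\theta)$ is a trigonometric polynomial of degree at most $2d+1$, and $\Phi(0)=1$. By symmetry, $|\Phi|$ attains its maximum in $[0,\pi/2]$. Bernstein's inequality states that $\|\Phi'\|_\infty\le(2d+1)\|\Phi\|_\infty$. So $|\Phi|\ge1/2$ on some interval $[\theta_1,\theta_2]\subseteq[0,\pi/2]$ of length $h=1/(4d+2)$.

The interval $J=[L\sin^2\theta_1,L\sin^2\theta_2]$ has length
$$
|J|=L\sin h\,\sin(\theta_1+\theta_2)\ge L\sin^2h\gtrsim R .
$$
For a positive integer $j=L\sin^2\theta\in J$, Step 2 gives $|P(j)|\ge1/(4\cos\theta)$. Also $\sin\theta\cos\theta\le\sin\theta_2\cos\theta_1\le\sin(\theta_1+\theta_2)$. Hence
$$
j^{-1/2}P(j)^2\ge\frac1{16\sqrt L\,\sin(\theta_1+\theta_2)}.
$$
The upper half of $J$ contains $\gtrsim|J|$ disjoint pairs of consecutive integers, all at least $|J|/2\ge j_0$. By Lemma C.1, one member $j$ of each pair has $\pi_j\gtrsim\tau^\nu k^{-s}R^{s-r}j^{-1/2}$. Substituting into (12),
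$$
\mathcal E\gtrsim\tau^\nu k^{-s}R^{s-r}\sqrt L\,\sin h\gtrsim\tau^\nu k^{-s}R^{s-r+1/2}.
$$
This is (11). ∎

### C.3 Proof of Theorem 6.1(b)

Let $k\ge2^{2^s}$. Take one block $B$ of size $s$. For each Boolean function of $B$ that vanishes at $\emptyset$, let $B$ write that function to its own output bit. The remaining bits form blocks that do nothing.

Suppose all output bits are ordered. Ordering is preserved when the target is negated, so $\Pi y$ orders $y$ for every $y:\{0,1\}^B\to\{\pm1\}$.

**Some mode is learned a little.** The training states show at least two patterns on $B$. Otherwise, two rules that agree on the one observed pattern but order two other patterns oppositely would have the same predictor. So there are $x,x'\in\mathcal X$ and $i\in B\cap(x\triangle x')$. Taking $Q=\chi_x-\chi_{x'}$ in (9), and using (1) and (2),
$$
\Lambda_{\{i\}}\ge\frac{\hat K(\{i\})}{\sum_{T\ne\emptyset}\hat K(T)}\ge\frac{\tau\kappa'(1-\tau)/k}{\sum_jc_j\min(1,j\tau)}\gtrsim\frac1k.\tag{13}
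$$

**Some high mode is learned almost as well.** For $u\subseteq B$, let $\mathcal Ay(u)$ be the average of $\Pi y$ over the states with pattern $u$ on $B$. View $\mathcal A$ as a $2^s\times2^s$ matrix indexed by patterns. Its diagonal entries in the Fourier basis are the numbers $\Lambda_S$, $S\subseteq B$.

Let $S_*$ maximize $\Lambda_S$ over nonempty $S\subseteq B$, and write $\chi=\chi_{S_*}$. For $\chi(u)=1$ and $\chi(v)=-1$, consider the rule $y=\chi-2\cdot\mathbf 1_u+2\cdot\mathbf 1_v$. Ordering gives $\mathcal Ay(u)<\mathcal Ay(v)$, that is,
$$
\mathcal A\chi(u)-\mathcal A\chi(v)<2(\mathcal A_{uu}+\mathcal A_{vv})-2(\mathcal A_{uv}+\mathcal A_{vu}).
$$
Average over all such $u$ and $v$. The left side becomes $2\Lambda_{S_*}$. The two parentheses become $2^{1-s}\sum_{S\subseteq B}\Lambda_S$ and $2^{1-s}(\Lambda_\emptyset-\Lambda_{S_*})$. Hence
$$
\Lambda_{S_*}<2^{1-s}\Big(\Lambda_{S_*}+\sum_{\emptyset\ne S\subseteq B}\Lambda_S\Big).
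$$

Since $s\ge12$, at most a fraction $e^{-s/8}<1/4$ of the subsets of $B$ have size at most $s/4$. Counting the extra $\Lambda_{S_*}$ in place of the empty set, we obtain
$$
\Lambda_{S_*}<4\max_{S\subseteq B,\ |S|>s/4}\Lambda_S .
$$
If $R\le1$, there is nothing to prove. Otherwise, (10) and (13) give $1/k\lesssim R^{-1/\varepsilon}$, so $R\lesssim k^\varepsilon$. ∎

### C.4 Proof of Theorem 6.1(c)

Here constants may also depend on $\omega$. Put $D=s\omega$ and $\varepsilon=k^{-D-1}$. Taking $C$ large ensures that $k$ is large.

We use the following theorem of [20]. There is an absolute constant $C_0$ such that, for $0<\varepsilon\le1/3$, the AND of $g$ bits is approximated pointwise within $\varepsilon$ by a multilinear polynomial of degree at most $d=\lfloor C_0\sqrt{g\log(1/\varepsilon)}\rfloor$.

**A sparse approximation to $\mathbf 1[T=\emptyset]$.** Let $g=\lceil4C_0^2k^2\log(1/\varepsilon)/m^2\rceil$, which is at most $k$. Split $[k]$ into $g$ groups of size at most $2k/g$. The indicator that $T$ misses a given group has degree at most $2k/g$ and Fourier $\ell_1$ norm one. Substitute these indicators into the polynomial above. The result approximates $\mathbf 1[T=\emptyset]$ within $\varepsilon$ and has degree at most $2kd/g\le m$.

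By Möbius inversion, the coefficients of the outer polynomial are at most $2^{d+1}$ in absolute value. So the result has Fourier $\ell_1$ norm $W\le2^{d+1}(eg/d)^d$, and
$$
\log W\lesssim(k/m)\log k\,\log(2k/m).
$$
As in [21], sample $O(W^2k/\varepsilon^2)$ of its characters, with probabilities proportional to the absolute values of their coefficients. Hoeffding's inequality and a union bound over $T$ give a polynomial $Q_0$, supported on the sampled characters, that is within $2\varepsilon$ of $\mathbf 1[T=\emptyset]$ everywhere. Let $\mathcal X$ be the set of states indexing these characters. It has the required size and weight.

**The predictor is accurate.** Let $|S|\le D$. The polynomial $Q_0(T\triangle S)$ uses the same characters as $Q_0$. So the range of $\Pi$ contains the function $v$ with $\hat v(T)=\hat K(T)Q_0(T\triangle S)/\hat K(S)$, and
$$
\|\chi_S-v\|_K^2=\hat K(S)^{-2}\sum_T\hat K(T)\big(\mathbf 1[T=S]-Q_0(T\triangle S)\big)^2\le\frac{4\varepsilon^2\kappa(1)}{\hat K(S)^2}.
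$$
Fix $j\ge D$ with $c_j>0$. Then $\hat K(S)\ge c_j2^{-j}k^{-D}$. Hence
$$
\|\chi_S-\Pi\chi_S\|_\infty\le\sqrt{\kappa(1)}\,\|\chi_S-v\|_K\lesssim1/k .
$$
Every target $y$ depends on at most $D$ bits, so $\|y-\Pi y\|_\infty\lesssim1/k$. This is at most $1/2$ for large $k$. ∎

## D Proof of the weight decay theorem

Write $t_+=\mathrm{ReLU}(t)$ and $F(x)=\sum_j\mathbf a_j\langle\mathbf w_j,x\rangle_+$. Let $O_i$ be the set of output bits written by block $B_i$. These sets are disjoint.

**Step 1: a reference network.** For a half-adder, consider the three-neuron network
$$
\mathbf A\big((p-q)_++(q-p)_+\big)+\mathbf C\,(p+q)_+,
$$
where $\mathbf A,\mathbf C\in\mathbb R^2$ minimize the strongly convex function
$$
\|\mathbf A+\mathbf C-(1,0)\|^2+\tfrac12\|2\mathbf C-(0,1)\|^2+\sqrt2\,\lambda\,(2\|\mathbf A\|+\|\mathbf C\|).
$$
As $\lambda\to0$, we have $\mathbf A\to(1,-\frac12)$ and $\mathbf C\to(0,\frac12)$. Choose $\lambda_0<1/6$ so that, for $\lambda\le\lambda_0$, both vectors have positive coordinate sum and $\langle\mathbf A,\mathbf C\rangle\le0$.

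Put $\boldsymbol\rho=\sqrt2\,\mathbf A/\|\mathbf A\|$ and $\boldsymbol\zeta=\mathbf C/(\sqrt2\,\|\mathbf C\|)$. The first-order conditions say that the label minus the output equals $\lambda\boldsymbol\rho$ at the patterns $10$ and $01$, and $\lambda(\boldsymbol\zeta-\boldsymbol\rho)$ at $11$.

For a splitter with input $p$ and $d\ge1$ outputs, use the single neuron $(1-\lambda/\sqrt d)\mathbf 1_{O_i}\,p_+$. Its residual is $\lambda\mathbf 1_{O_i}/\sqrt d$. For $d=0$, use no neuron.

Let $F^*$ be the sum of these networks. It has at most $|\mathcal D|-1$ neurons. For $x\in\mathcal D$, put $\boldsymbol\rho_x=(f(x)-F^*(x))/\lambda$. If $x\subseteq B_i$, then $\boldsymbol\rho_x$ is supported on $O_i$ and has norm at most $3$.

**Step 2: the certificate.** Define
$$
V(\mathbf w)=\sum_{x\in\mathcal D}\boldsymbol\rho_x\langle\mathbf w,x\rangle_+=\sum_iV_i(\mathbf w[B_i]),
$$
where $V_i$ takes values supported on $O_i$. We claim that $\|V_i(\mathbf u)\|\le\|\mathbf u\|$ for all $\mathbf u$. For a half-adder, homogeneity and symmetry leave four cases.

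- If $u_1,u_2\ge0$, then $V_i=(u_1+u_2)\boldsymbol\zeta$. Its norm is $(u_1+u_2)/\sqrt2\le\|\mathbf u\|$, with equality only if $u_1=u_2$.
- If $\mathbf u=(1,-t)$ with $0\le t\le1$, then $V_i=t\boldsymbol\rho+(1-t)\boldsymbol\zeta$. Its squared norm is at most $2t^2+(1-t)^2/2\le1+t^2$, with equality only if $t=1$.
- If $\mathbf u=(1,-t)$ with $t>1$, then $V_i=\boldsymbol\rho$, and the inequality is strict.
- If $u_1,u_2\le0$, then $V_i=0$.

For a splitter with $d\ge1$, we have $V_i(u)=u_+\mathbf 1_{O_i}/\sqrt d$. For $d=0$, we have $V_i=0$. This proves the claim.

Call $\mathbf u\ne0$ *tight* if equality holds. For a half-adder, the tight vectors are the positive multiples of $(1,1)$, $(1,-1)$ and $(-1,1)$. For a splitter with $d\ge1$, they are the positive numbers. Every tight vector $\mathbf u$ therefore has two properties:

1. the coordinates of $V_i(\mathbf u)$ have positive sum;
2. $\langle\mathbf u,x\rangle>0$ for some training state $x\subseteq B_i$.

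Since the sets $O_i$ are disjoint, $\|V(\mathbf w)\|\le\|\mathbf w\|$. Equality holds exactly when each $\mathbf w[B_i]$ is zero or tight.

**Step 3: all minimizers.** For every network, $\sum_{x\in\mathcal D}\langle\boldsymbol\rho_x,F(x)\rangle=\sum_j\langle\mathbf a_j,V(\mathbf w_j)\rangle$. Expanding squares shows that, up to an additive constant,
$$
\mathcal L=\frac12\sum_{x\in\mathcal D}\|F(x)-F^*(x)\|^2+\frac\lambda2\sum_j\|\mathbf a_j-V(\mathbf w_j)\|^2+\frac\lambda2\sum_j\big(\|\mathbf w_j\|^2-\|V(\mathbf w_j)\|^2\big).
$$
All three terms are nonnegative. They vanish at $F^*$ once each of its neurons is rescaled so that $\|\mathbf a_j\|=\|\mathbf w_j\|$ and the unused neurons are set to zero. So they vanish at every global minimizer. Thus $F=F^*$ on $\mathcal D$, each $\mathbf a_j$ equals $V(\mathbf w_j)$, and each $\mathbf w_j[B_i]$ is zero or tight.

**Step 4: no neuron is shared.** Let $i\ne i'$ and $x\subseteq B_i$. The vector $F(x)=F^*(x)$ vanishes on $O_{i'}$. Summing these coordinates gives
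$$
0=\sum_j\big\langle\mathbf 1,V_{i'}(\mathbf w_j[B_{i'}])\big\rangle\,\langle\mathbf w_j,x\rangle_+ .
$$
By property 1, every term is nonnegative. If some $\mathbf w_j$ were nonzero on both $B_i$ and $B_{i'}$, properties 1 and 2 would make its term positive for a suitable $x$. So each neuron reads from at most one block.

It follows that, for every state $x$,
$$
F(x)=\sum_iF(x\cap B_i)=\sum_iF^*(x\cap B_i)=f(x)-\lambda\sum_i\boldsymbol\rho_{x\cap B_i}.
$$
The vectors in the last sum have disjoint supports and norm at most $3$. Hence $\|F(x)-f(x)\|_\infty\le3\lambda$. ∎
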